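# MIXING ONLY POSTPONES THE CERTIFICATE: A SHARP $d/k$ THRESHOLD FOR EXACT MEMBERSHIP LEAKAGE IN RANDOM NETWORKS

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantized checkpoint that stores channel maxima can certify calibration records at false-positive rate zero. Anonymous (2027) shows that averaging the top $m\ge2$ values removes these certificates when activations have a full-dimensional density. We determine how far this protection extends when the $k$ records have $q$ continuous degrees of freedom and the $d$ channels are public, smooth, i.i.d. random functions with nondegenerate gradients. For $(m,q)\ne(2,1)$ it ends at an explicit ratio $d/k=\lambda^*<q$, the load threshold of cuckoo hashing. Above $\lambda^*$, every such network whose channels have bounded ownership overlap certifies a constant fraction of records on average. A network with asymptotically independent Gaussian activations shows that $\lambda^*$ is sharp, and we compute its limiting certified fraction. For the top-2 mean or the signed range with $q=2$, that fraction jumps from 0 to 93% at $d/k\approx1.79$. For top-$m$ means on this network, with polynomially small correlation length, a constant fraction of records remains recoverable from $O(\log k)$ bits per channel. The results are information-theoretic.

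## 1 Introduction

Post-training quantization writes one statistic of the calibration set into the checkpoint for each channel. Anonymous (2027) divides these statistics into selectors, such as the maximum, and mixtures, such as the top-2 mean. A selector admits a *certificate*: a test that accepts some members and almost surely no nonmember. A top-2 mean generically admits none, because the second record's activation can absorb any value the candidate supplies.

That argument gives the second record a fresh degree of freedom on every channel. But all activations of a record are functions of one input, and the attacker knows the functions. Take three scalar records and three channels that release

$$\phi_1(x_1)+\phi_1(x_2),\qquad \phi_2(x_2)+\phi_2(x_3),\qquad \phi_3(x_3)+\phi_3(x_1).$$

No channel copies a record. Yet fixing a candidate for $x_1$ leaves three equations in two unknowns, which a nonmember generically cannot satisfy. Mixing protects records only while no group of them is overdetermined.

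We make three contributions.

1. We characterize certificates by counting edges in the hypergraph of channel owners. We then prove that, with i.i.d. channels and nondegenerate gradients, no pattern of correlation between records postpones them beyond $d/k=\lambda^*$ (§3).
2. We construct a network that attains $\lambda^*$ and find its limiting certificate rate. For top-$m$ means and sufficiently short correlation length, the independent-channel model of Anonymous (2027) is asymptotically exact for this network below $\lambda^*$, and it fails above (§4).
3. For top-$m$ means on this network, we show that leakage above the threshold survives finite precision (§5).

App. A locates each proof.

## 2 The checkpoint releases a system of equations

Records $X_1,\dots,X_k$ are i.i.d. with a density on $\mathbb R^q$. The network consists of i.i.d. random $C^1$ functions $\phi_1,\dots,\phi_d:\mathbb R^q\to\mathbb R$, independent of the records. We call it *generic* if, for almost every choice of records,

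- two records tie on a channel with probability zero, and
- $(\nabla\phi_1(X_1),\dots,\nabla\phi_1(X_m))$ has a density on $\mathbb R^{mq}$.

An example is a Gaussian layer $\phi_j(x)=\langle w_j,h(x)\rangle$ on an injective $C^1$ feature map $h$, provided the $mq$ partial derivatives of $h$ at $m$ records are almost surely linearly independent.

An *$m$-mixture* fixes $m$ distinct ranks and $m$ nonzero weights. On channel $j$ it releases the weighted sum $Y_j$ of those order statistics of $\phi_j(X_1),\dots,\phi_j(X_k)$. The top-$m$ mean is an $m$-mixture. The signed range and top-2 mixing are 2-mixtures.

The records at these ranks are the channel's *owners*, $e_j\subseteq[k]$. They form a hypergraph $H=(e_1,\dots,e_d)$. Write $e(S)=\#\{j:e_j\subseteq S\}$, and define the *excess* of equations over unknowns by

$$\Delta(H)=\max_{S\subseteq[k]}\big(e(S)-q|S|\big)\ \ge 0 .$$

**Threat model.** The attacker sees the network, the release $Y$ and a candidate, which is either $X_1$ or a fresh record. The attacker knows the statistic and the record distribution, but sees neither $H$ nor the other records. The *certificate rate* $\pi$ is the largest power at population false-positive rate (FPR) zero, averaged over the network.

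**The threshold.** Let $m\ge2$, $q\ge1$ and $(m,q)\neq(2,1)$, as we assume everywhere except in Theorem 1. Put $Q_a(\xi)=\Pr(\mathrm{Poisson}(\xi)\ge a)$. Let $\xi^*$ be the positive solution of $\xi Q_q(\xi)=mq\,Q_{q+1}(\xi)$, and set

$$\lambda^*=\frac{\xi^*}{m\,Q_q(\xi^*)^{m-1}}.$$

For $\lambda\ge\lambda^*$, let $r=r(\lambda)$ be the largest solution of $r=Q_q(m\lambda r^{m-1})$, and define

$$\xi=m\lambda r^{m-1},\qquad \Phi(\lambda)=\lambda r^m-q\,Q_{q+1}(\xi).$$

We have $\lambda^*<q$, and $\Phi(\lambda)>0$ for $\lambda>\lambda^*$ (App. A).

**Table 1:** Thresholds and the limiting fractions just above them for the network of §4.

| $m$ | $q$ | $\lambda^*$ | Certified, $1-e^{-\xi^*}$ (Thm. 3) | Recovery guarantee, $Q_{q+1}(\xi^*)$ (Thm. 5) |
|---|---|---|---|---|
| 3 | 1 | 0.92 | 0.88 | 0.63 |
| 2 | 2 | 1.79 | 0.93 | 0.50 |
| 3 | 2 | 1.98 | 0.997 | 0.92 |
| 2 | 3 | 2.88 | 0.994 | 0.74 |

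## 3 No generic network postpones certificates past $\lambda^*$

**Certificates depend only on who owns what.** The rank criterion of Anonymous (2027, Thm. 1) assumes that the nonmember release has a density on $\mathbb R^d$. Here that law can itself be singular, and its dimension can vary with $H$. The criterion survives and becomes a count.

**Theorem 1 (Counting criterion).** *Take a generic network and an $m$-mixture with $1\le m\le k$. Call record $i$ certified if*

$$\max_{S\not\ni i}\big(e(S\cup\{i\})-q|S|\big)>\Delta(H).$$

*For almost every network there is a test of FPR zero that almost surely accepts every certified member. No test of FPR zero accepts an uncertified member with positive probability. Hence $\pi=\Pr(\text{record 1 is certified})$.*

For the maximum, a record is certified exactly when it owns a channel. For the plain mean, all records are certified when $d>q(k-1)$, and none otherwise.

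**Correlation between records cannot raise the threshold.** Similar inputs tend to own channels together, so owner sets may be far from uniform. The next inequality covers every distribution of owner sets.

**Proposition 1 (Unavoidable excess).** *Let $H$ consist of $d$ i.i.d. edges drawn from any distribution on the $m$-subsets of $[k]$. If $\lambda=d/k>\lambda^*$, then*

$$\mathbb E\,\Delta(H)\ge k\,\Phi(\lambda)-\sqrt d .$$

The proof gradually replaces each edge by constraints on a single record, always choosing the owner least likely to be determined already.

If a few records own every channel, only those few can be certified. To count records we therefore use the *ownership overlap* $\omega=(k/m^2)\,\mathbb E|e_1\cap e_2|$. It equals 1 for independent uniform owner sets.

**Theorem 2 (Universal lower bound).** *For every generic network and every $m$-mixture with $\lambda=d/k>\lambda^*$, all $m$ owners of a given channel are certified with probability at least $\Phi(\lambda)/\lambda-d^{-1/2}$. Moreover,*

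$$\pi\ \ge\ \frac1\omega\Big(\frac{\Phi(\lambda)}{\lambda}-\frac1{\sqrt d}\Big)_+^2 .$$

The bound holds at every finite size and does not depend on the ranks or weights of the mixture.

## 4 Is the threshold attained?

Yes. Let records be uniform on $[0,1]^q$. Fix a smooth $g\ge0$ supported in the ball of radius $1/2$, with $\int g^2=1$. The *local network* with correlation length $\ell$ is

$$\phi_j(x)=\ell^{-q/2}\int g\big((x-u)/\ell\big)\,W_j(du),$$

where the $W_j$ are independent Gaussian white noises. In §4 and §5, $m$ and $q$ are fixed and

$$k\to\infty,\qquad d/k\to\lambda\in(0,\infty),\qquad k^2\ell^q\to0. \tag{1}$$

With high probability (w.h.p.) the records are then more than $4\ell$ apart. Given such records, the $k\times d$ activation matrix has exactly i.i.d. $N(0,1)$ entries. Also $\omega=1+O(k^3\ell^q)$.

**Theorem 3 (Exact certificate rate).** *For the local network under (1) and any $m$-mixture,*

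$$\pi\longrightarrow\begin{cases}0,&\lambda<\lambda^*,\\[2pt] 1-\exp\!\big(-m\lambda\,r(\lambda)^{m-1}\big),&\lambda>\lambda^*.\end{cases}$$

Thus $\lambda^*$ cannot be lowered in Theorem 2, and the transition is discontinuous. Above it, the equations leave a fraction $r$ of the records with no local freedom. A candidate is certified when all its co-owners on some channel are among them. That channel then acts as a selector, and the formula extends the rate $1-e^{-d/k}$ of the maximum.

**Below the threshold, the whole ROC is that of independent channels.** In the *ideal experiment*, the candidate keeps its activations, while every other record's activations are replaced by fresh $N(0,1)$ variables independent of the network. This is the product experiment of Anonymous (2027, Thm. 2(c)) with Gaussian marginals.

**Theorem 4 (Validity of the product model).** *Take the top-$m$ mean on the local network under (1), with $\lambda<\lambda^*$ and $\ell\le k^{-\log k}$. Under each hypothesis, the law of (network, candidate, release) is within $o(1)$ in total variation of its law in the ideal experiment.*

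So below $\lambda^*$, knowing the entire network is asymptotically no better than knowing the candidate's activations. Above $\lambda^*$, the ideal experiment still has no certificates, while the real one has the rate in Theorem 3.

## 5 Why infinite precision is not needed

An overdetermined group has linearly many spare equations. They identify its members even when every equation is slightly wrong.

**Theorem 5 (Recovery from a perturbed release).** *Take the top-$m$ mean on the local network under (1), with $\lambda>\lambda^*$. For every $\eta>0$ there is a constant $C$ such that the following holds with $\varepsilon=(\ell/k)^C$. From the network and any $\widehat Y$ with $\|\widehat Y-Y\|_\infty\le\varepsilon$, an attacker can list at most $k$ points so that the expected fraction of records within $\sqrt\varepsilon$ of the list is at least*

$$Q_{q+1}(\xi)-\eta-o(1).$$

The attacker needs no candidate. Accepting points within $\sqrt\varepsilon$ of the list gives a membership test with this power and FPR at most $k(2\sqrt\varepsilon)^q$. If $\ell$ is polynomially small, $O(\log k)$ bits per channel suffice.

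## 6 Discussion, Related Work, and Limitations

**Implications.** Checking whether one record can set one released value does not rule out certificates. An audit should also ask whether some group $S$ is the sole owner of more than $q|S|$ values, which is a bipartite matching computation. For generic networks, mixing more records cannot move the threshold past $d/k=q$.

**Related work.** Certificates, ownership and rank loss come from Anonymous (2027). Their Theorem 1 is not contradicted, since its density hypothesis fails for a fixed smooth network with $d>q$. Sankararaman et al. (2009) and Azize & Basu (2025) obtain the $d/k$ scale for means of independent coordinates. Amir et al. (2023) show that $2qk+1$ generic neural moments determine a multiset of $k$ points, which is the closest analogue of the case $m=k$.

The constant $\lambda^*$ is the known orientability threshold of uniform random hypergraphs (Cain et al., 2007; Fernholz & Ramachandran, 2007; Frieze & Melsted, 2012; Fountoulakis et al., 2016). Lelarge (2012) treats all these cases and also computes the limiting matching size. The jump of $r$ parallels rigidity percolation (Kasiviswanathan et al., 2011). We derive it by the area argument of Méasson et al. (2008).

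Walzer (2021) gives nonuniform edge distributions that reach $\lambda^*$. Proposition 1 shows that none exceeds it, and we know of no earlier proof of this. Interpolating towards single-variable constraints is due to Franz & Leone (2003) and was applied to ranks by Coja-Oghlan et al. (2020). Adaptive interpolation paths appear in Barbier & Macris (2019). Our addition is to combine Harris's inequality with the choice of the least determined owner, which removes every assumption on the edge distribution.

**Limitations.** We give no efficient attack. Trained networks need not have i.i.d. channels, and token sequences are not continuous records, so we make no claim about a particular checkpoint. The local network is an extremal example, and Theorems 3–5 concern it alone. We do not claim that the fraction in Theorem 5 is optimal, or that its precision requirement is met by 16-bit storage.

## 7 Conclusion

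A mixture hides a candidate behind the degrees of freedom of other records, and each record has only $q$ of them. For generic networks with i.i.d. channels, they run out no later than $d/k=\lambda^*$. For the local network they run out exactly there.

## A Setup

| Claim | Proof |
|---|---|
| Counting criterion and universal bound (Thms. 1–2, Prop. 1) | App. B |
| Exact rate and product model (Thms. 3–4) | App. C |
| Finite precision (Thm. 5) | App. D |

Besides textbook facts, we use one published theorem (Lelarge, 2012, and the other orientability papers cited in §6).

**Orientability theorem.** *Fix $m\ge2$ and $q\ge1$ with $(m,q)\ne(2,1)$, and let $\lambda<\lambda^*$. In a uniformly random $m$-uniform hypergraph on $[k]$ with $\lfloor\lambda k\rfloor$ distinct edges, w.h.p. each edge can be assigned to one of its vertices so that no vertex receives more than $q$. In particular, $\Delta=0$ w.h.p.*

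**The threshold functions.** Let $N\sim\mathrm{Poisson}(\xi)$. The ratio $\xi Q_q/Q_{q+1}=\mathbb E[N\mid N\ge q+1]$ increases strictly from $q+1$ to $\infty$. Since $mq>q+1$, the root $\xi^*$ exists and is unique.

Put $\Lambda(\xi)=\xi/(mQ_q^{m-1})$ and $V(\xi)=\xi Q_q/m-qQ_{q+1}$. Positive fixed points $r=Q_q(\xi)$ correspond to solutions of $\Lambda(\xi)=\lambda$. Differentiation gives

$$\xi\Lambda'/\Lambda=1-(m-1)q\Pr(N=q\mid N\ge q),\qquad V'=Q_q^m\Lambda'.$$

The first expression is strictly increasing in $\xi$. Since $V(0)=V(\xi^*)=0$, it vanishes somewhere in $(0,\xi^*)$. Hence $\Lambda'>0$ on $[\xi^*,\infty)$, and $\xi(\lambda)$ is the continuous inverse of $\Lambda$ there. As $\Phi(\lambda)=V(\xi(\lambda))$,

$$\Phi(\lambda^*)=0,\qquad \Phi'=r^m,\qquad \Phi(\lambda)-(\lambda-q)\downarrow0\ \text{ as }\lambda\to\infty. \tag{2}$$

The limit holds because $\lambda(1-r^m)\to0$ and $Q_{q+1}\to1$. The decrease is strict, so $\lambda^*<q$.

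Finally, $\psi(\xi)=\mathbb E(N-q)_+=\xi Q_q-qQ_{q+1}$ is convex, because $\psi'=Q_q$. It satisfies

$$\Phi(\lambda)=\psi(m\lambda r^{m-1})-(m-1)\lambda r^m. \tag{3}$$

## B Proofs for generic networks

**Generic matrices.** Let $H$ be a hypergraph on $[k]$ with $d$ edges of any sizes, repetitions allowed. Consider a matrix $J$ with one row per edge and a block of $q$ columns per record, where each row is supported on the blocks of its edge. Call $J$ *generic* if the entries in these supports are algebraically independent over $\mathbb Q$. Let $J_{-i}$ omit block $i$.

A minor of a generic matrix is nonzero exactly when its support contains a perfect matching (Edmonds, 1967). The defect form of Hall's theorem therefore gives

$$\operatorname{rank}J=d-\Delta(H),\qquad \operatorname{rank}J_{-i}=d-\max_{S\not\ni i}\big(e(S\cup\{i\})-q|S|\big). \tag{4}$$

The projection of $\ker J$ to block $i$ has dimension $q-(\operatorname{rank}J-\operatorname{rank}J_{-i})$. So $i$ is certified exactly when this projection is not onto.

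Let $R(H)$ be the set of records at which the projection is zero. By (4), it depends only on $H$. Its members are certified, and it grows when edges are added. A new generic row is orthogonal to $\ker J$ exactly when its edge lies in $R(H)$. Thus

$$\Delta(H+e)-\Delta(H)=\mathbf 1\{e\subseteq R(H)\}. \tag{5}$$

**Proof of Theorem 1.** Let $\Psi$ map the records to the release, and let $J$ be its Jacobian. Fix the records and an assignment of ordered owners to every channel. The corresponding weighted gradients have a joint density, so they are almost surely algebraically independent. There are finitely many assignments, so $J$ is almost surely generic for $H$.

Fix a network for which genericity and absence of ties hold at almost every dataset. Near such a dataset the owners are constant and $\Psi$ is $C^1$. The ranks of $J$ and $J_{-1}$ are the largest their supports allow, so they too are locally constant. By the constant rank theorem, countably many open sets $U$ cover almost all datasets, and on each of them both ranks are constant and $\Psi$ is a submersion into a submanifold $M$ of dimension $\operatorname{rank}J$.

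The nonmember law of (candidate, release) is $P_0=P_X\otimes P_Y$. Let $P_U$ be the law of $(X_1,Y)$ restricted to datasets in $U$, and let $\nu$ be its second marginal. Then $\nu\le P_Y$, and $\nu$ has a density on $M$.

*Equal ranks.* The map $(x_1,\Psi):U\to\mathbb R^q\times M$ has rank $q+\operatorname{rank}J_{-1}$, so it is a submersion. Hence $P_U$ has a density with respect to a product measure. It is therefore absolutely continuous with respect to the product of its own marginals, which gives $P_U\ll P_0$.

*Rank loss.* For each $x$, the map $\Psi(x,\cdot)$ has constant rank below $\dim M$ on the slice of $U$, so its image is $\nu$-null. The $\sigma$-compact set $Z=(x_1,\Psi)(U)$ is therefore $(P_X\otimes\nu)$-null. It follows that

$$Z\cap\{(x,y):(d\nu/dP_Y)(y)>0\}$$

is $P_0$-null and carries $P_U$.

Accept the union of these null sets over all $U$ with rank loss. This test has FPR zero and accepts the certified members. The equal-rank case shows that no test of FPR zero accepts others. Symmetry extends the statement from record 1 to every record. ∎

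**Proof of Proposition 1.** Consider a hypergraph with independent Poisson numbers of copies of each $m$-edge $e$, with mean $w_e$, and of each singleton $\{i\}$, with mean $b_i$. Let $\Gamma(w,b)$ be its expected excess, and put $p_i=\Pr(i\in R)$. By (5),

$$\frac{\partial\Gamma}{\partial b_i}=p_i,\qquad \frac{\partial\Gamma}{\partial w_e}=\Pr(e\subseteq R)\ge\prod_{i\in e}p_i\ge\min_{i\in e}p_i^m .$$

The first inequality is Harris's inequality, since the events $\{i\in R\}$ are increasing in independent counts.

Let $r=r(\lambda)$, $\beta=mr^{m-1}$ and $\eta>0$, and write $|\cdot|$ for total mass. Minimize

$$\Gamma(w,b)+\big((m-1)r^m+\eta\big)|w|$$

over the compact set $\{w,b\ge0:\ \beta|w|+|b|=\beta d\}$.

Suppose a minimizer has some $w_e>0$. Choose $i\in e$ with the smallest $p_i$. Decrease $w_e$ at unit speed and increase $b_i$ at speed $\beta$. This direction is feasible, and the derivative of the objective along it is at most

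$$-p_i^m+mr^{m-1}p_i-(m-1)r^m-\eta\le-\eta,$$

by convexity of $p\mapsto p^m$. This contradicts minimality, so the minimizer has $w=0$. There the objective equals $\sum_i\psi(b_i)\ge k\psi(\beta\lambda)$, by Jensen's inequality.

Now take $b=0$, let $w$ be $d$ times the given edge distribution, and let $\eta\to0$. By (3), $\Gamma(w,0)\ge k\Phi(\lambda)$. This model has a $\mathrm{Poisson}(d)$ number of i.i.d. edges. Each edge changes $\Delta$ by at most one, so passing to exactly $d$ edges costs at most $\mathbb E|\mathrm{Poisson}(d)-d|\le\sqrt d$. ∎

**Proof of Theorem 2.** Given the records, the owner sets are i.i.d., so Proposition 1 applies. Let $H_j$ consist of the first $j$ edges, and let $e_{d+1}$ come from an extra channel. By (5), the increments of $\mathbb E\Delta(H_j)$ are the probabilities $\Pr(e_{j+1}\subseteq R(H_j))$. These are nondecreasing in $j$, so

$$\Pr(e_{d+1}\subseteq R(H_d))\ge\Pr(e_d\subseteq R(H_{d-1}))\ge\frac{\mathbb E\Delta(H_d)}d\ge\frac{\Phi(\lambda)}\lambda-\frac1{\sqrt d}.$$

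Since $R(H_{d-1})\subseteq R(H_d)$, this proves the first claim.

Put $a_i=\Pr(i\in e_1\mid X_1,\dots,X_k)$, so that $\mathbb E\sum_ia_i^2=\omega m^2/k$. By Cauchy–Schwarz and $\mathbb E|R(H_d)|\le k\pi$,

$$\Pr(e_{d+1}\subseteq R(H_d))\le\frac1m\,\mathbb E\sum_i a_i\mathbf 1\{i\in R(H_d)\}\le\sqrt{\omega\pi}.\qquad∎$$

## C The local network

Each channel has covariance $K((x-y)/\ell)$, where $K(u)=\int g(z)g(z+u)\,dz$. This function is nonnegative, vanishes for $|u|\ge1$, is below 1 away from the origin, and has a negative definite Hessian at the origin. Hence

$$1-K(u)\ge c\min(1,|u|^2). \tag{6}$$

The spectral density is positive almost everywhere. Values and gradients at distinct points therefore form a nondegenerate Gaussian vector, and the network is generic.

When the records are more than $\ell$ apart, $H$ consists of i.i.d. uniform $m$-subsets. We may assume this at a cost of $o(1)$ in probability.

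**Lemma 1 (Slack below the threshold).** *If $\lambda<\lambda^*$, there is $\eta>0$ such that w.h.p. $e(T\cup\{1\})\le(q-\eta)|T|$ for every $T\subseteq\{2,\dots,k\}$.*

*Proof.* Take $\eta\le1/10$, and suppose $U=T\cup\{1\}$ violates the bound. Then $t=|U|\ge m$.

If $m=t=2$, record 1 lies in a repeated edge, which has probability $O(1/k)$. In every other case $e(U)\ge n:=\lceil 6t/(5(m-1))\rceil$. The expected number of $t$-sets spanning $n$ edges is at most

$$\binom kt\binom dn(t/k)^{mn}\le\big(C(t/k)^{1/5}\big)^t .$$

For a small constant $\delta$, independent of $\eta$, the sum over $t\le\delta k$ is $o(1)$.

Suppose instead that a violating set has $t>\delta k$. Fix $\lambda'\in(\lambda,\lambda^*)$ and add independent edges until there are $\lfloor\lambda'k\rfloor$. W.h.p. at least $(\lambda'-\lambda)\delta^mk/2$ new edges fall inside $U$. If $\eta<(\lambda'-\lambda)\delta^m/4$, the excess becomes linear in $k$.

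The expected number of repeated edges is $O(1)$, so w.h.p. the excess stays positive after repetitions are removed. Given its number of edges, what remains is a uniform hypergraph. By the orientability theorem, this event has probability $o(1)$. ∎

**Lemma 2 (Local upper bounds).** *If $\lambda>\lambda^*$, then $\limsup\pi\le1-e^{-\xi}$ and $|R|/k\le r+o_p(1)$.*

*Proof.* The hypergraph converges locally in probability to the hypertree in which each vertex has $\mathrm{Poisson}(m\lambda)$ child edges, each with $m-1$ new vertices. On this tree define recursively:

- No vertex is *$0$-free*.
- An edge is *$t$-open* if one of its $m-1$ lower vertices is $t$-free.
- A vertex is *$(t+1)$-free* if at most $q-1$ of its child edges are not $t$-open.

The probability $r_t$ of not being $t$-free satisfies $r_0=1$ and $r_{t+1}=Q_q(m\lambda r_t^{m-1})$. Thus $r_t\downarrow r$.

Write $J_{e,u}\in\mathbb R^q$ for the block of row $e$ at vertex $u$. Suppose $z\in\mathbb R^q$ is orthogonal to $J_{e,u}$ for every child edge $e$ of $u$ that is not $t$-open. We claim that $z$ extends to a vector supported within $t$ generations below $u$ and annihilated by every row except possibly the parent edge of $u$.

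For $t=0$, extend by zero. For $t\ge1$, choose a $t$-free lower vertex $u'$ in each $t$-open child edge $e$. Any $q$ or fewer of the nonzero blocks at $u'$ are linearly independent. So some vector at $u'$ cancels the contribution of $z$ to row $e$ and is orthogonal to the at most $q-1$ child edges of $u'$ that are not $(t-1)$-open. Extend it by induction. This proves the claim.

Apply the claim at a root whose neighborhood of depth $t+2$ is a tree. If the root is $(t+1)$-free, it is not in $R$. If all its edges are $t$-open, it is not certified. The limiting fractions of these two kinds of root are $1-r_{t+1}$ and $\exp(-m\lambda r_t^{m-1})$. Let $t\to\infty$. ∎

**Lemma 3 (The local bound is attained).** *If $\lambda>\lambda^*$, then $\mathbb E\Delta/k\to\Phi(\lambda)$, and $|R|/k\to r$ in probability.*

*Proof.* Let $u_k(s)=\mathbb E\big[\binom{|R|}m\big]/\binom km$ for the hypergraph with $\lfloor sk\rfloor$ edges. This function is nondecreasing in $s$. By (5), that hypergraph has $\mathbb E\Delta/k=\int_0^su_k+O(1/k)$.

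Lemma 1 implies $\Delta=0$ w.h.p. below $\lambda^*$, so $\int_0^{\lambda^*}u_k\to0$. Lemma 2 gives $\limsup u_k(s)\le r(s)^m$ for $s>\lambda^*$. Taking $S=[k]$ in the definition of $\Delta$ gives $\int_0^Lu_k\ge L-q-o(1)$. With (2), these facts yield, for every $L>\lambda^*$,

$$\limsup_k\int_{\lambda^*}^L|u_k-r^m|\le\Phi(L)-(L-q).$$

The left side is nondecreasing in $L$, and the right side tends to zero. So the left side is zero, which gives the limit of $\mathbb E\Delta/k$.

Since $u_k$ is monotone and $r$ is continuous, $u_k\to r^m$ locally uniformly on $(\lambda^*,\infty)$. Thus $\mathbb E(|R|/k)^m\to r^m$. Together with $|R|/k\le r+o_p(1)$, this gives convergence in probability. ∎

**Proof of Theorem 3.** Below the threshold, Lemma 1 makes both sides of the criterion in Theorem 1 zero w.h.p., so $\pi\to0$.

Above it, Lemma 2 gives the upper bound. For the lower bound, condition on the set of channels that record 1 owns. Their number converges in law to $\mathrm{Poisson}(m\lambda)$. The other channels form a hypergraph $H'$ of i.i.d. uniform edges on $k-1$ records, and $|R(H')|/k\to r$ by Lemma 3.

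The co-owner sets of record 1 are uniform and independent of $H'$. So with probability tending to $1-e^{-m\lambda r^{m-1}}$, some edge $e\ni1$ has $e\setminus\{1\}\subseteq R(H')$. Every kernel vector of $J$ then vanishes on $e\setminus\{1\}$, and its first block is orthogonal to $J_{e,1}\neq0$. Hence record 1 is certified. ∎

**Proof of Theorem 4.** It suffices to treat members. The nonmember laws are obtained by discarding the candidate and drawing a fresh one.

*Conditioning.* Partition $[0,1]^q$ into cubes of side $k^{-3}$. W.h.p. the records occupy distinct nonadjacent cubes. Condition on such cubes, on $X_1$, and on the activations of $X_1$. The fields on the other records' cubes remain independent, with their original laws. Let $p$ be the ideal conditional law of $(H,Y)$. It is a product of laws $p_j$ over channels.

Let $F$ be the standard normal distribution function, and define $\tau$ by $F(\tau)=1-3\log k/k$. Put $D=\lceil2\log k/\log\log k\rceil$. The following event $\mathcal E$ has unconditional probability $1-o(1)$:

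- $H$ satisfies Lemma 1 and has maximum degree at most $D$;
- on every channel, $|Y_j|\le k$ and all owners have activation at least $\tau$.

Let $\nu_\phi$ be the law of $(H,Y)$ given also the network, restricted to $\mathcal E$. Its mean $\bar\nu$ is the ideal law restricted to $\mathcal E$. It remains to show $\mathbb E\|\nu_\phi-\bar\nu\|_1\to0$.

Partition $[-k,k]$ into intervals. A *cell* $c$ specifies $H$ and one interval per channel. Ignoring cells with $p(c)=0$, Cauchy–Schwarz gives

$$\Big(\mathbb E\sum_c|\nu_\phi(c)-\bar\nu(c)|\Big)^2\le\sum_c\frac{\operatorname{Var}\nu_\phi(c)}{p(c)}. \tag{7}$$

We bound the right side by $o(1)$, uniformly in the partition and the conditioning. Refining the partition then finishes the proof.

*Two datasets.* Draw $X_i'$ independently in the cube of $X_i$ for $i\ge2$, and set $X_1'=X_1$. Put

$$S=\{i\ge2:|X_i-X_i'|<\ell\},\qquad s=|S|,\qquad \sigma_i^2=1-K\big((X_i-X_i')/\ell\big)^2 .$$

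When $S=\emptyset$, the two datasets have conditionally independent activations. So $\operatorname{Var}\nu_\phi(c)$ is at most the probability that $S\ne\emptyset$ and both datasets satisfy $\mathcal E$ and land in $c$.

Fix both datasets. On channel $j$, let $B(e,I)$ be the event that the owners are $e$, their activations are at least $\tau$, and their mean lies in $I$. Let $B'(e,I)$ be the same event for the second dataset. Put

$$T_j(e)=\sum_I\frac{\Pr(B(e,I)\cap B'(e,I))}{p_j(e,I)} .$$

Suppose $e\cap S=\emptyset$. Drop from both events the requirement that the records in $S$ lie below the owners. The relaxed events are independent. Each has probability at most $p_j(e,I)F(\tau)^{-s}$, because it implies the original event when all activations in $S$ are below $\tau$. Hence

$$T_j(e)\le p_j(e)F(\tau)^{-2s}.$$

Suppose $e\cap S\neq\emptyset$, and let $\sigma_e=\max_{i\in e}\sigma_i$. Given the first dataset's activations, the second dataset's mean over $e$ is Gaussian with standard deviation at least $\sigma_e/m$. So $\Pr(B\cap B')\le p_j(e,I)\,m|I|/\sigma_e$, and

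$$T_j(e)\le2km/\sigma_e.$$

*Summing over hypergraphs.* We have $\sigma_e=1$ unless $e\subseteq S\cup\{1\}$. Order $S$ by increasing $\sigma_i$, and charge each such edge to its last vertex in $S$. By Lemma 1, the first $t$ vertices receive at most $(q-\eta)t$ edges. Summation by parts gives

$$\prod_{j}\sigma_{e_j}^{-1}\le\prod_{i\in S}\sigma_i^{-(q-\eta)} .$$

At most $sD$ channels meet $S$. These channels and their owners can be chosen in at most $(1+dk^m)^{sD}$ ways. Summing over the owners of all other channels contributes at most $F(\tau)^{-2sd}=k^{O(s)}$. Therefore, over the hypergraphs allowed by $\mathcal E$,

$$\sum_H\prod_jT_j(e_j)\le k^{O(sD)}\prod_{i\in S}\sigma_i^{-(q-\eta)} .$$

By (6), and because $|u|^{-(q-\eta)}$ is locally integrable on $\mathbb R^q$,

$$\mathbb E\big[\mathbf 1\{i\in S\}\,\sigma_i^{-(q-\eta)}\big]=O(k^{3q}\ell^q).$$

The pairs $(X_i,X_i')$ are independent. Summing over nonempty $S$ bounds (7) by $\sum_{s\ge1}(k^{O(D)}\ell^q)^s$. This tends to zero, since $D=o(\log k)$ and $\ell\le k^{-\log k}$. ∎

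## D Finite precision

**Proof of Theorem 5.** Exponents written $O(1)$ below do not depend on $C$. Condition on records that are more than $4\ell$ apart.

*The attack.* On a cube of side $\ell$, the supremum of $|\nabla\phi_j|$ has mean $O(1/\ell)$. By Markov's inequality and a union bound, w.h.p. all channels are $(k/\ell)^{q+2}$-Lipschitz on $[0,1]^q$. Take a grid of mesh $\varepsilon(\ell/k)^{q+2}/\sqrt q$. Rounding a record to this grid changes each activation by at most $\varepsilon$.

A *list* $P$ is a set of at most $k$ grid points that are more than $3\ell$ apart. It *matches* channel $j$ if the mean of $\phi_j$ over some $m$ of its points is within $2\varepsilon$ of $\widehat Y_j$. The attacker outputs a list $\widehat P$ maximizing

$$\#\{\text{matched channels}\}-q|P| .$$

Rounding a set that attains $\Delta(H)$ shows that this maximum is at least $\Delta(H)$.

*A high score requires accurate points.* Pair a point $p\in P$ with a record if their distance $u$ is below $\ell$. Each point and each record has at most one partner, and the fields at different pairs and unpaired elements are independent. Give both partners the label $t\in(0,1]$ defined by $\varepsilon^t=\max(\varepsilon,u/\ell)$. Give unpaired points and records the label 0.

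For an $m$-set $e$ of records, let $t(e)=\min_{i\in e}t_i$. For any $m$-set $f\subseteq P$,

$$\Pr\Big(\Big|\sum_{p\in f}\phi_j(p)-\sum_{i\in e}\phi_j(X_i)\Big|\le3m\varepsilon\Big)=O\big(\varepsilon^{1-t(e)}\big). \tag{8}$$

This is trivial if $t(e)=1$. Otherwise take a record of $e$ with the smallest label. If it has no partner in $f$, it contributes an independent term of variance 1. If it has one, the pair contributes an independent term of variance at least $c\,\varepsilon^{2t(e)}$, by (6). Either case gives (8).

A *configuration* consists of a list $P$, a set $E$ of channels, and $m$-sets $\tilde e_j\subseteq[k]$ and $f_j\subseteq P$ for each $j\in E$. It *holds* if the event in (8) occurs for every $j\in E$. Give it the weight

$$\varepsilon^{\,q\sum_{p\in P}(1-t_p)-\sum_{j\in E}(1-t(\tilde e_j))}.$$

Channels are independent. By (8), the expected total weight of the configurations that hold is at most

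$$\big(1+O(k^{2m})\big)^d\Big(1+\sum_{p\in\text{grid}}\varepsilon^{q(1-t_p)}\Big)^k .$$

Points with label 0 or 1 contribute $(k/\ell)^{O(1)}$ to the inner sum. So does each of the $O(\log(1/\varepsilon))$ dyadic shells around each record. For large $k$, the expected total weight is therefore at most $(k/\ell)^{c_1k}$, with $c_1$ independent of $C$. By Markov's inequality, w.h.p. every configuration that holds satisfies

$$\sum_{j\in E}\big(1-t(\tilde e_j)\big)-q\sum_{p\in P}(1-t_p)\le\gamma k,\qquad \gamma=\frac{c_1+1}{C}.$$

Apply this to $\widehat P$, its matched channels and their true owners. With $S_t=\{i:t_i>t\}$,

$$\Delta\le|E|-q|\widehat P|\le\sum_{j=1}^dt(e_j)-q\sum_{i=1}^kt_i+\gamma k=\int_0^1\big(e(S_t)-q|S_t|\big)\,dt+\gamma k .$$

The integrand never exceeds $\Delta$. So for some $t\ge1/2$, the set $S=S_t$ satisfies

$$e(S)-q|S|\ge\Delta-2\gamma k. \tag{9}$$

All its records lie within $\sqrt\varepsilon$ of $\widehat P$.

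*Sets satisfying (9) are large.* Let $S$ be a smallest such set, chosen as a function of $H$. Delete $\lfloor\delta d\rfloor$ uniformly chosen edges, where $(1-\delta)\lambda>\lambda^*$. Evaluating the excess of the remaining hypergraph $H^-$ at $S$ gives

$$\mathbb E\Delta(H^-)\ge\mathbb E\Delta(H)-2\gamma k-\delta\,\mathbb E\,e(S).$$

Also $q|S|\ge e(S)-\Delta(H)$. Applying Lemma 3 to both hypergraphs,

$$\frac{q\,\mathbb E|S|}k\ge\frac{\Phi(\lambda)-\Phi((1-\delta)\lambda)-2\gamma}{\delta}-\Phi(\lambda)-o(1).$$

Choose $\delta$ small and then $C$ large. By (2), the right side is then at least

$$\lambda r^m-\Phi(\lambda)-q\eta-o(1)=q\big(Q_{q+1}(\xi)-\eta\big)-o(1).\qquad∎$$
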